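# Improving on Least Squares for All Symmetric Bowl-Shaped Losses at Once (the Case of Log-Concave Random Regressors)

Claude

*Autonomous unpublished manuscript*

Stein's improvement on the usual estimator of several normal means requires that the separate losses be pooled, at least roughly. We show that with random regressors no pooling is needed. Consider a regression with normal errors, an intercept, $k$ regressors sampled from an unknown log-concave density, and $n\ge k+2$ observations. If $k\ge2$, one shrinkage estimator of the slopes is more likely than least squares to fall in *every* nontrivial convex set symmetric about the true value, at every parameter point. If $k=1$ there is no such estimator. For regression through the origin, with $n>k$ and a known log-concave regressor density that is positive near zero, the whole coefficient vector can be improved in this sense if and only if $k\ge3$.

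## 1. INTRODUCTION

Suppose that, given $x_1,\dots,x_n\in R^k$, the observations $y_1,\dots,y_n$ are independent with

$$y_i\sim N(\eta+\beta'x_i,\ \sigma^2),\tag{1.1}$$

and let $b$ be the least squares estimator of $\beta$. An estimate $\delta$ is to be published for readers whose purposes are unknown. One reader cares only about the squared error in $\beta_1$. Another cares whether the error in $\beta_1-\beta_2$ exceeds a tolerance. A third cares about the largest of the $k$ errors. Can $\delta$ be chosen so that every such reader prefers it to $b$?

*Fixed regressors.* Here it cannot. Stein's result [19] concerns a sum of squared errors. Brown [6] asked how much agreement about the weights in that sum is needed, and introduced admissibility relative to a class of losses for the purpose. For three or more independent normal means he found that any finite bound on the ratios of the weights permits a common improvement. With no bound, a situation he called total incompatibility, none is possible. The reason is that each linear function $\ell'b$ is by itself admissible.

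*Random regressors.* Now let the $x_i$ be a sample from an unknown log-concave density. They might be normal with unknown mean and covariance, or uniform on an unknown convex body. Their distribution does not involve $\beta$, and conditionally on them the preceding answer applies. Nevertheless we show that for $k\ge2$ and $n\ge k+2$ there is an estimator $\delta$ with

$$P(\delta-\beta\in B)>P(b-\beta\in B)\tag{1.2}$$

for all parameter values and all symmetric convex sets $B\ne R^k$ with nonempty interior. All three readers therefore gain. For every $\ell\neq0$ the error $|\ell'(\delta-\beta)|$ is stochastically smaller than that of least squares. The mean squared error matrix, when finite for $b$, is strictly smaller in the positive definite order. Thus Stein's phenomenon can survive total incompatibility, together with complete disagreement about the shape of a symmetric bowl-shaped loss.

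Two lines of earlier work are close to this. The first enlarges the class of losses. Shinozaki [17] treats classes of quadratic losses. Hwang [9] and Brown and Hwang [8] treat all increasing functions of one fixed quadratic distance, and obtain improvements for multivariate $t$ errors and in certain high-dimensional normal problems. The matrix losses of [1] and [13] keep the columns of a mean matrix separate but add over its rows. Each of these improvements retains some pooling.

The second line exploits a random design or another ancillary statistic. Stein [20] and Baranchik [3] improve on least squares for prediction error with normal regressors. Berger [4] shows that one coordinate of a location vector can sometimes be improved. Closest is Brown's ancillarity paradox [7], in which the intercept is improved under squared error when the regressors are normal with known mean. (See [18] for a randomized treatment effect.) These results take the loss or the estimand as given. In (1.2) neither is given, and the regressor distribution is known only to be log-concave. We know of no earlier improvement on least squares in the sense of (1.2).

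Section 2 formulates the problem, and Section 3 develops an expansion that is uniform over convex sets. The main result is Theorem 1 in Section 4. Section 5 treats regression through the origin, where a different construction gives (1.2) for the entire coefficient vector when the regressor density is known. Section 6 extends Theorem 1 to confidence sets. Section 7 shows that symmetry of the losses, and some restriction on the regressor distribution, are both necessary.

Our concern is admissibility. The improvement that our estimates guarantee is very small, and we make no claim of practical savings.

## 2. WEAK ADMISSIBILITY AND CONCENTRATION

Let $x_1,\dots,x_n$ be independent with density $f$, let $X$ be the matrix with rows $x_i'$, and assume (1.1). Except where stated otherwise, $n\ge k+2$ and the parameter is $(\eta,\beta,\sigma,f)$, with $f$ ranging over all log-concave densities on $R^k$.

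Let $\mathcal L$ be the class of losses $W(\delta-\beta)$, where $W\ge0$ is a Borel function whose level sets $\{W\le c\}$ are convex and symmetric about zero. These are the *symmetric bowl-shaped* losses. They include all nonnegative increasing functions of seminorms. Following [6], call $b$ *$\mathcal L$-admissible* if no estimator has risk at most that of $b$ for all losses in $\mathcal L$ and all parameter values, with strict inequality somewhere.

Call a symmetric convex Borel set *proper* if it has nonempty interior and is not $R^k$. Say that $\delta$ is *more concentrated* than $b$ if (1.2) holds for every proper $B$ and every parameter value. This is a strict form of the peakedness order of [16]. Since $EW=\int_0^\infty P(W>c)\,dc$ and $b$ has a density, such a $\delta$ is at least as good as $b$ throughout $\mathcal L$. It is strictly better whenever $W$ is not almost everywhere constant and $b$ has finite risk. The comparison is made at each parameter point, so $W$ may also depend on the parameter.

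Write $S=\sum(x_i-\bar x)(x_i-\bar x)'$, and let $s^2$ be the residual sum of squares. Our estimators are equivariant under rescaling of $y$, so in the proofs we take $\sigma=1$. Put

$$\mu=S^{1/2}\beta,\qquad Z=S^{1/2}(b-\beta),\qquad U=\sqrt n\,\bar y=\sqrt n(\eta+\beta'\bar x)+Z_0 .\tag{2.1}$$

Then $X,Z,Z_0,s$ are independent, with $Z\sim N_k(0,I)$, $Z_0\sim N(0,1)$ and $s^2\sim\chi^2_{n-k-1}$. We write $E_X$ for expectation over $X$ alone. In estimates, $c$ and $C$ denote positive constants that may change from line to line. Unless otherwise stated they depend only on $n$ and $k$. Inequalities between symmetric matrices refer to the positive semidefinite order.

## 3. THE BASIC EXPANSION

Let $\gamma$ be the standard normal distribution on $R^k$. For a proper set $A$ define

$$\rho(A)=\inf_{z\notin A}|z|,\qquad N(A)=\int_A(I-zz')\,d\gamma,\qquad m(A)=\gamma(A)\,e^{-\rho(A)^2/8}.$$

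A supporting hyperplane at a nearest boundary point shows that $A$ lies in a slab $\{|u'z|\le\rho(A)\}$ with $|u|=1$. The matrix $N(A)$ will give the leading term of our expansion, and $m(A)$ will control the errors. When a proper set $B$ is fixed, we write $\gamma_S,\rho_S,N_S,m_S$ for the values of $\gamma,\rho,N,m$ at $S^{1/2}B$.

*Proposition 1:* Let $A$ and $B$ be proper.

(i) $N(A)\ge0$.

(ii) If $A\subset\{|u'z|\le d\}$ with $|u|=1$ and $d\le1$, then $N(A)\ge\gamma(A)(uu'-2dI)$.

(iii) If $\int G\,d\gamma=0$ and $|G(z)|\le e^{|z|^2/4}$, then $|\int_AG\,d\gamma|\le Cm(A)$. In particular $\operatorname{tr}N(A)\le Cm(A)$.

(iv) If $0<\theta\le1$ and $\theta^2S\le S^*\le S$, then $\gamma_{S^*}\ge\theta^k\gamma_S$ and $m_{S^*}\ge\theta^km_S$.

*Proof:* Anderson's inequality [2] states that $\gamma(A+v)\le\gamma(A)$ for every $v$. The Hessian of $\gamma(A+v)$ at $v=0$ is $-N(A)$, which proves (i). Equivalently, $E\{(v'Z)^2\mid Z\in A\}\le|v|^2$.

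For (ii), write a unit vector as $v=tu+v_0$ with $v_0\perp u$. Minkowski's inequality gives

$$E\{(v'Z)^2\mid Z\in A\}\le(|t|d+|v_0|)^2\le1-t^2+2d.$$

For (iii), if $\rho(A)\le1$ use $\int_Ae^{|z|^2/4}d\gamma=2^{k/2}\gamma(A/\sqrt2)\le2^{k/2}\gamma(A)$. If $\rho(A)>1$, then $\gamma(A)\ge c$ and

$$\Big|\int_AG\,d\gamma\Big|=\Big|\int_{A^c}G\,d\gamma\Big|\le e^{-\rho(A)^2/8}\int e^{3|z|^2/8}d\gamma .$$

Finally, (iv) follows from $\gamma_S=(2\pi)^{-k/2}(\det S)^{1/2}\int_Be^{-z'Sz/2}dz$ and $\rho_S^2=\inf_{z\notin B}z'Sz$. ∎

Our estimators will satisfy $S^{1/2}(\delta-\beta)=Z-g(\mu+Z)$, where the function $g$ may depend on $X,U,s$. The next result takes the place of the expansion of quadratic risk in [6, Sec. 3]. For $K\ge1$ and $s>0$ put

$$r(t)^2=|t|^2+U^2+K^2s^2,\qquad \bar r^2=|\mu|^2+U^2+K^2,\qquad \zeta=\min\{1,(Ks)^{-1}\}.\tag{3.1}$$

*Proposition 2:* Fix $\mu,U,s$. Let $g:R^k\to R^k$ be twice continuously differentiable, and suppose that for some $0<\lambda\le1/8$ and all $t$,

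$$\|\nabla^jg(t)\|\le\lambda s^2/r(t)^{j+1},\qquad j=0,1,2.\tag{3.2}$$

Then for every proper $A$,

$$P\{Z-g(\mu+Z)\in A\}-\gamma(A)=\operatorname{tr}\{\nabla g(\mu)N(A)\}+\mathcal E,\tag{3.3}$$

where

$$|\mathcal E|\le C\lambda(\lambda+\zeta)\,e^{s^2/4}\,m(A)/\bar r^2.\tag{3.4}$$

The proof is a Taylor expansion of a density, and is given in the Appendix.

## 4. THE MAIN RESULT

The estimator is

$$\delta=\Big(1-\frac{a\,s^2}{R^{1+\kappa}\,(\sqrt n\,|\bar y|+\varepsilon R)^{1-\kappa}}\Big)\,b,\qquad R^2=b'Sb+n\bar y^2+K^2s^2,\tag{4.1}$$

with constants $0<\kappa\le\frac12$, $0<\varepsilon\le1$, $K\ge1$ and $a>0$.

Its analysis rests on two facts about the design. Both come from replacing the rows of $X$ by averages of rows. Let $F(X)=\prod f(x_i)$. If $M$ is an $n\times n$ matrix with nonnegative entries and unit row sums, log-concavity gives, whenever $F(X)>0$,

$$F(MX)\ge\prod_l f(x_l)^{\sum_jM_{jl}}.\tag{4.2}$$

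For doubly stochastic $M$ this is the familiar inequality $F(MX)\ge F(X)$ (see [12]). If such an $M$ is invertible, a change of variables then shows that

$$E\,G(MX)\le|\det M|^{-k}\,E\,G(X)\qquad\text{for all }G\ge0.\tag{4.3}$$

The first fact is that $N_S$ cannot, on average, be concentrated in the direction of $\mu$. Fix a proper $B$. Let $\beta_0=\beta$ if $\beta\ne0$, and otherwise let $\beta_0$ be any nonzero vector. Put

$$\hat\mu=S^{1/2}\beta_0/|S^{1/2}\beta_0|,\qquad T_S=\operatorname{tr}N_S-\hat\mu'N_S\hat\mu\ \ge0 .$$

*Proposition 3:* Let $k\ge2$, and let $\Psi(\bar x,S)\ge0$ be a Borel function that is nonincreasing in $S$. Then

$$E_X(\Psi m_S)\le C\,E_X(\Psi T_S).$$

*Proof:* Let $J=\mathbf 1\mathbf 1'/n$, and let $v$ be uniform on the unit sphere of $\mathbf 1^\perp\subset R^n$. For $0<\theta\le1/n$ the matrix

$$M=J+\theta(I-J-\tfrac12vv')$$

is doubly stochastic, with determinant $\theta^{n-1}/2$. Replacing $X$ by $MX$ leaves $\bar x$ unchanged and replaces $S$ by

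$$S^*=\theta^2S^{1/2}\Omega S^{1/2},\qquad\Omega=I-\tfrac34ww',\qquad w=S^{-1/2}X'v.$$

The columns of $(I-J)XS^{-1/2}$ are orthonormal. Hence, for every $X$, the vector $w$ is distributed as the first $k$ coordinates of a uniform unit vector in $R^{n-1}$, and its support is the unit ball. Also $(\theta/2)^2S\le S^*\le\theta^2S$.

Fix $X$. Choose $\ell$ so that $B\subset\{|\ell'z|\le1\}$ and $\ell'S^{-1}\ell=\rho_S^{-2}$, and let $u$ be the unit vector along $S^{-1/2}\ell$. Define $u^*$ and $\hat\mu^*$ in the same way from $S^*$, with the same $\ell$ and $\beta_0$. The set $S^{*1/2}B$ lies in a slab with normal $u^*$ and half-width at most $\theta\rho_S$. Moreover

$$(u^{*\prime}\hat\mu^*)^2=\frac{(u'\hat\mu)^2}{(u'\Omega^{-1}u)(\hat\mu'\Omega\hat\mu)}.\tag{4.4}$$

By the Cauchy–Schwarz inequality this is at most 1, with equality only if $\Omega\hat\mu$ is parallel to $u$. Since $k\ge2$, the direction of $\Omega\hat\mu$ is not constant in $w$, so the mean of (4.4) over $v$ is less than 1. This mean is continuous in the pair of unit vectors $(u,\hat\mu)$. It is therefore at most $1-2c_1$ for some $c_1=c_1(n,k)\in(0,\frac12]$.

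If $\theta\rho_S\le c_1/(2k)$, parts (i), (ii) and (iv) of Proposition 1 give

$$E_vT_{S^*}\ge(\theta/2)^k\gamma_S\,E_v\{1-(u^{*\prime}\hat\mu^*)^2-c_1\}_+\ge c_1(\theta/2)^k\gamma_S.\tag{4.5}$$

For $j=1,2,\dots$, use $\theta=c_1/(2knj)$ on the event $j-1<\rho_S\le j$. On that event

$$\Psi(\bar x,S)\,m_S\le Cj^ke^{-(j-1)^2/8}\,E_v\{\Psi(\bar x,S^*)\,T_{S^*}\}.$$

By (4.3) the right side has expectation at most $Cj^{nk}e^{-(j-1)^2/8}E_X(\Psi T_S)$. Summing over $j$ completes the proof. ∎

The second fact is that $|U|$ is unlikely to be much smaller than $|\mu|$, whatever the intercept may be.

*Proposition 4:* Fix $Z_0$ and $s$, and let $r=r(\mu)$ and $\alpha=|U|/r$. For every $\tau>0$,

$$E_X\big(|\mu|^2r^{-4}\,m_S\,1\{\alpha\le\tau\}\big)\le C\tau\,E_X(r^{-2}m_S).$$

*Proof:* We may assume $\beta\ne0$. Since $\sum_i\{\beta'(x_i-\bar x)\}^2=|\mu|^2$, some $i$ satisfies

$$|\beta'(x_i-\bar x)|\ge|\mu|/\sqrt n.\tag{4.6}$$

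It suffices to fix $i$ and bound $E_XG(X)$, where $G$ is the integrand on the left multiplied by the indicator of (4.6).

For $|h|\le h_0=1/(2n)$, let $M_hX$ have rows

$$\bar x+\tfrac12(x_j-\bar x)+h(x_i-\bar x),\qquad j=1,\dots,n.$$

The matrix $M_h$ has nonnegative entries, unit row sums and determinant $2^{1-n}$, and $\frac12(M_h+M_{-h})$ is doubly stochastic. By (4.2), $F(M_hX)F(M_{-h}X)\ge F(X)^2$. Hence $F(X)\le F(M_hX)+F(M_{-h}X)$. Averaging over $0\le h\le h_0$ and changing variables gives

$$E_XG(X)\le C\,E_X\int_{-h_0}^{h_0}G(M_h^{-1}X)\,dh.\tag{4.7}$$

Use a star for quantities computed from $M_h^{-1}X$. Then

$$S^*=4S,\qquad\mu^*=2\mu,\qquad U^*=U-2\sqrt n\,h\,\beta'(x_i-\bar x),$$

and condition (4.6) is unchanged. Since $|U^*-U|\le|\mu|$, we have $r^2/2\le r^{*2}\le6r^2$. By Proposition 1(iv), $m_{S^*}\le2^km_S$.

Under (4.6), $U^*$ is a linear function of $h$ with slope at least $2|\mu|$ in absolute value. The set of $h$ with $|U^*|\le\tau r^*$ therefore has length at most $\sqrt6\,\tau r/|\mu|$. The inner integral in (4.7) is thus at most $C\tau|\mu|r^{-3}m_S\le C\tau r^{-2}m_S$. ∎

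We can now give the main result.

*Theorem 1:* Consider model (1.1) with $n\ge k+2$, where $\eta,\beta,\sigma$ are unknown and the $x_i$ are sampled from an unknown log-concave density. Then $b$ is $\mathcal L$-admissible if and only if $k=1$. If $k\ge2$, there are constants $\kappa,\varepsilon,K,a$, depending only on $n$ and $k$, for which the estimator (4.1) is more concentrated than $b$.

*Interpretation:* Write $t=S^{1/2}b$. Shrinking $t$ toward zero compresses its distribution in the $k-1$ directions orthogonal to $t$. It stretches the distribution along $t$ when the amount of shrinkage decreases with $|t|$. For the James–Stein estimator [10] that amount is proportional to $|t|^{-1}$. For (4.1) it decreases only like $|t|^{-\kappa}$ until $|t|$ is of order $|U|/\varepsilon$, so over this range the stretching is slight.

With a fixed design, $\beta$ could be placed beyond this range. Proposition 4 says that with a random design the range is seldom exceeded. Proposition 3 says that no convex set can respond to the stretching without also responding to the compression. The use of $\bar y$ as a one-sided indication of scale recalls Stein's estimator of a variance [21].

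*Proof:* Let $k\ge2$, and fix a proper $B$ and a parameter point with $\sigma=1$. For (4.1) we have $S^{1/2}(\delta-\beta)=Z-g(\mu+Z)$ with

$$g(t)=a\psi\,t,\qquad\psi=\frac{s^2}{r^{1+\kappa}(|U|+\varepsilon r)^{1-\kappa}}=\frac{s^2}{r^2}(\alpha+\varepsilon)^{\kappa-1},$$

where $r=r(t)$ and $\alpha=|U|/r$. Note that

$$s^2/(2r^2)\le\psi\le s^2/(\varepsilon r^2).\tag{4.8}$$

The derivative of $\log\psi$ with respect to $\log r$ is $-(1+\omega)$, where

$$\omega=\kappa+(1-\kappa)\varepsilon/(\alpha+\varepsilon)\in(0,1].$$

Hence

$$\nabla g(t)=a\psi\{I-(1+\omega)\,tt'/r^2\}.\tag{4.9}$$

Since $|r\,d\omega/dr|\le1$, we also have $\|\nabla^2g\|\le Ca\psi/r$. Thus (3.2) holds with $\lambda=Ca/\varepsilon$, which is at most $1/8$ for small $a$.

*The leading term.* From now on evaluate $r,\alpha,\psi$ at $t=\mu$, and let $D=\operatorname{tr}\{\nabla g(\mu)N_S\}$. By (4.9), $|\mu|\le r$ and Proposition 1,

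$$D\ge a\psi\Big\{T_S-C\kappa\,m_S-C\,\frac{|\mu|^2}{r^2}\,\frac{\varepsilon}{\alpha+\varepsilon}\,m_S\Big\}.\tag{4.10}$$

Fix $Z_0$ and $s$. For the last term, write

$$(\alpha+\varepsilon)^{\kappa-2}=\int_0^\infty(2-\kappa)(\tau+\varepsilon)^{\kappa-3}\,1\{\alpha\le\tau\}\,d\tau .$$

We have $\varepsilon\int_0^\infty(2-\kappa)\tau(\tau+\varepsilon)^{\kappa-3}d\tau=\varepsilon^\kappa/(1-\kappa)$. Proposition 4 and (4.8) therefore give

$$E_X\Big(\psi\,\frac{|\mu|^2}{r^2}\,\frac{\varepsilon}{\alpha+\varepsilon}\,m_S\Big)\le C\varepsilon^\kappa E_X(s^2r^{-2}m_S)\le C\varepsilon^\kappa E_X(\psi m_S).$$

Consequently

$$E_XD\ge a\{E_X(\psi T_S)-C(\kappa+\varepsilon^\kappa)E_X(\psi m_S)\}.\tag{4.11}$$

All of these expectations are finite, because $\psi$ is bounded.

Now $U$ depends on $X$ only through $\bar x$, and for fixed $U$ the function $\psi$ decreases in $\beta'S\beta$. Proposition 3 gives $E_X(\psi T_S)\ge cE_X(\psi m_S)$. Choose $\kappa$, and then $\varepsilon$, so small that (4.11) is at least $caE_X(\psi m_S)$. These choices do not involve $K$ or $a$. By (4.8), $\psi\ge\min(1,s^2)/(2\bar r^2)$. Integrating over $Z_0$ and $s$ yields

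$$ED\ge c\,a\,E(m_S/\bar r^2).$$

*The error term.* Apply Proposition 2 conditionally on $X,Z_0,s$, with $A=S^{1/2}B$. Since $s$ is independent of $m_S/\bar r^2$,

$$P(\delta-\beta\in B)-P(b-\beta\in B)\ge a\,E(m_S/\bar r^2)\Big[c-\frac C\varepsilon\,E\Big\{\Big(\frac a\varepsilon+\zeta\Big)e^{s^2/4}\Big\}\Big].\tag{4.12}$$

Here $Ee^{s^2/4}<\infty$, and $E(\zeta e^{s^2/4})\to0$ as $K\to\infty$. Choose $K$ large and $a$ small so that the bracket is positive. None of the four choices depends on $B$ or on the parameter. Since $m_S>0$, (1.2) follows.

Admissibility for $k=1$ is proved in the Appendix. ∎

## 5. REGRESSION THROUGH THE ORIGIN

Theorem 1 does not estimate the intercept, and one might suspect that the effect requires such a nuisance coefficient. It does not.

In this section $\eta=0$ is known, $n\ge k+1$, and $f$ is known. Put $S=X'X$, and let $b$ and $s^2$ be the least squares estimator and residual sum of squares for this model. With $\mu$ and $Z$ as in (2.1), the variables $S,Z,s$ are again independent, and now $s^2\sim\chi^2_{n-k}$. Constants in this section may depend on $f$.

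*Theorem 2:* In regression through the origin with $n\ge k+1$ and $\beta,\sigma$ unknown, let $f$ be a known log-concave density that is positive in a neighborhood of zero. Then $b$ is $\mathcal L$-admissible if and only if $k\le2$. If $k\ge3$, some estimator is more concentrated than $b$. This last assertion holds for every known density that is bounded away from zero near the origin, log-concave or not.

*Proof:* The case $k\le2$ is treated in the Appendix. Let $k\ge3$. We construct a correction whose leading effect, after averaging over $S$, is a contraction by the same factor in every direction.

*An identity.* Let $O=\{\Omega:I<\Omega<4I\}$, and let $\phi_\Omega$ be the $N(0,\Omega^{-1})$ density. Fix a smooth probability density $\pi$ with compact support in $O$, and put $p=\int\phi_\Omega\,\pi(\Omega)\,d\Omega$. For a $k\times k$ matrix $G$, define $\mathcal A_Gp=\operatorname{div}(p(z)\,Gz)$. The operators $\mathcal A_G$ and $\mathcal A_I$ commute.

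We have $\phi_\Omega(e^{tG}z)=e^{-t\operatorname{tr}G}\phi_{e^{tG'}\Omega e^{tG}}(z)$. For small $t$, a change of variables therefore writes $p(e^{tG}z)$ as $\int\phi_\Omega(z)\pi_t(\Omega)\,d\Omega$, where $\pi_t(\Omega)$ is smooth in $(t,\Omega)$ and is supported in a fixed compact subset of $O$. Differentiating at $t=0$ represents each function $z_i\,\partial p/\partial z_j$ as an integral of $\phi_\Omega$ against a bounded function on $O$. Hence there is a bounded matrix function $\Gamma$ on $O$ with

$$\int_O\Gamma(\Omega)\,\phi_\Omega(z)\,d\Omega=(\mathcal A_Ip)\,I-z(\nabla p)'.$$

Apply both sides to $Gz$ and take the divergence. This gives

$$\int_O\mathcal A_{\Gamma(\Omega)G}\,\phi_\Omega\,d\Omega=\mathcal A_G\mathcal A_Ip-\mathcal A_I\{\mathcal A_Gp-(\operatorname{tr}G)p\}=(\operatorname{tr}G)\,\mathcal A_Ip.\tag{5.1}$$

*The estimator.* Near $X=0$ the density of $X$ is bounded below by a positive constant. Comparison with a Wishart distribution shows that near $S=0$ the density of $S$ is at least $c(\det S)^{(n-k-1)/2}$. Let $\theta_j=2^{-j}\theta_0$ for $j\ge0$, with $\theta_0$ small. The sets $\theta_j^2O$ are disjoint, and on $O$ the density $\nu_j$ of $S/\theta_j^2$ is at least $c\theta_j^{nk}$. When $S=\theta_j^2\Omega$ with $\Omega\in O$, put

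$$\delta=b-\frac{a\,\theta_j^{nk}}{\nu_j(\Omega)}\;\Gamma(\Omega)\,\frac{s^2\,b}{K^2s^2+\theta_j^2|b|^2}.\tag{5.2}$$

For all other $S$, put $\delta=b$. For (5.2) the function $g$ is

$$g(t)=\frac{a\,\theta_j^{nk}}{\nu_j(\Omega)}\;\Omega^{1/2}\Gamma(\Omega)\Omega^{-1/2}\,\frac{s^2\,t}{K^2s^2+t'\Omega^{-1}t}.$$

It satisfies (3.2) with $U=0$ and $\lambda=Ca\theta_j^{nk}/\nu_j(\Omega)\le Ca$, provided $a$ is small.

*The comparison.* Fix a proper $B$ and take $\sigma=1$. Put

$$R_j^2=K^2+\theta_j^2|\beta|^2,\qquad d_j=\theta_j^{nk}\,m(\theta_jB)/R_j^2 .$$

For $S\in\theta_j^2O$ we have $\bar r\ge R_j$, and $m_S\le2^km(\theta_jB)$ by Proposition 1(iv). Integrating (3.4) therefore bounds the total error by

$$Ca\,E\{(a+\zeta)e^{s^2/4}\}\sum_{j\ge0}d_j.\tag{5.3}$$

Let $G_j$ be the Jacobian matrix, at $b=\beta$, of the last fraction in (5.2). It does not depend on $\Omega$, and

$$\operatorname{tr}G_j\ge\frac{(k-2)s^2}{K^2s^2+\theta_j^2|\beta|^2}\ge\frac{\min(1,s^2)}{R_j^2}.$$

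For $S=\theta_j^2\Omega$ and any matrix $G$, direct substitution gives

$$\operatorname{tr}(\Omega^{1/2}G\Omega^{-1/2}N_S)=\int_{\theta_jB}\mathcal A_G\phi_\Omega\,dz.$$

By (5.1), the leading term of (3.3), integrated over $S\in\theta_j^2O$, is thus

$$a\,\theta_j^{nk}(\operatorname{tr}G_j)\int_O\operatorname{tr}N_{\theta_j^2\Omega}\;\pi(\Omega)\,d\Omega\ \ge0.\tag{5.4}$$

Let $j_0$ be the least $j\ge0$ with $\theta_j\rho(B)\le1/(8k)$. If $j\ge j_0$ and $S\in\theta_j^2O$, then $\rho_S\le1/(4k)$. Parts (ii) and (iv) of Proposition 1 then give

$$\operatorname{tr}N_S\ge\gamma_S/2\ge2^{-k-1}\gamma(2\theta_jB)\ge c\,m(\theta_jB).$$

After expectation over $s$, the terms (5.4) therefore sum to at least $ca\sum_{j\ge j_0}d_j$.

For $j=j_0-i$ with $1\le i\le j_0$, we have $\theta_j\rho(B)>2^{i-1}/(8k)$ and $R_j\ge R_{j_0}$. Also $\gamma(\theta_jB)\le2^{ik}\gamma(\theta_{j_0}B)$. Hence

$$d_j\le C\,2^{i(n+1)k}\exp(-c4^i)\,d_{j_0}.$$

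It follows that $0<\sum_{j\ge0}d_j\le C\sum_{j\ge j_0}d_j<\infty$. For $K$ large and $a$ small, chosen independently of $B$ and $\beta$, the leading terms exceed (5.3). This proves (1.2). ∎

## 6. GENERALIZATIONS

We return to the model of Theorem 1. Since (1.2) holds at every parameter point, it survives mixing over $\sigma$ and $f$. For example, the error vector may have a spherical multivariate $t$ distribution.

The set $B$ may also be studentized. For a nonempty set $\mathcal V$ of nonzero vectors and a critical value $q>0$, let

$$B(S,s)=\{z:|\ell'z|\le q\,s\,(\ell'S^{-1}\ell)^{1/2}\text{ for all }\ell\in\mathcal V\}.$$

The regions $b+B(S,s)$ include the $t$ intervals, the Bonferroni rectangles and the $F$ ellipsoids. Below any prescribed ceiling on $q$, one change of center increases the coverage of all of them. (For fixed designs, compare the admissibility result of [11].)

*Theorem 3:* In the setting of Theorem 1, let $k\ge2$ and $0<q_0<\infty$. The constants in (4.1) can be chosen, depending only on $n,k,q_0$, so that (1.2) holds and also

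$$P\{\delta-\beta\in B(S,s)\}>P\{b-\beta\in B(S,s)\}$$

for all $\mathcal V$, all $0<q\le q_0$ and all parameter values.

*Proof:* Constants may now depend on $q_0$. For fixed $s$, define $\gamma_S,m_S,T_S$ from the set $S^{1/2}B(S,s)$. This set is an intersection of slabs of half-width $qs$, so $\rho_S=qs$. Since $B(S,s)$ grows as $S$ decreases, Proposition 1(iv) remains true. Hence so do Proposition 4 and (4.11).

Let $s_0=\min\{1,c_1/(2kq_0)\}$. For $s\le s_0$, repeat the argument for (4.5) with $\theta=1/n$ and any $\ell\in\mathcal V$. The slab now has half-width $qs\le c_1/(2k)$ for every $S^*$, so (4.5) holds for all $S$. With (4.3) this gives $E_X(\psi\gamma_S)\le CE_X(\psi T_S)$ for $s\le s_0$.

Let $\psi_1$ and $\gamma_{S,1}$ be the values of $\psi$ and $\gamma_S$ at $s=1$, and put $H=E(\psi_1\gamma_{S,1})>0$. The ratio $\gamma_S/\gamma_{S,1}$ lies between $1$ and $s^k$. The ratio $\psi/\psi_1$ lies between $1$ and $s^2$, because $r/\bar r$ lies between $1$ and $s$ and $1+\omega\le2$. Therefore $E(\psi T_S)\ge cH$ and $E(\psi m_S)\le CH$.

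Since $\bar r^{-2}\le2\psi_1$, the mean of (3.4) is at most

$$C\lambda H\,E\{(\lambda+\zeta)(1+s)^ke^{s^2/4}\}.$$

Now choose $\kappa,\varepsilon,K,a$ in that order, as in Theorem 1, so as to satisfy the requirements of both proofs. ∎

## 7. REMARKS

*Remark 1:* Symmetry of the losses cannot be dropped from Theorem 1. Suppose $\delta$ is as good as $b$ for the one-sided losses $1\{z_1>c\}$ and $1\{z_1<-c\}$, for all $c\ge0$. Then $\delta_1=b_1$ almost surely, by the argument for optimal median unbiased estimators [15].

To see this, take $\sigma=1$ and let $f$ range over the normal densities. These distributions of the data are mutually absolutely continuous, so $\{\delta_1=t\}$ is null for all $t$ outside a countable set. For such $t$, the case $c=0$ forces $P(\delta_1>t)=\frac12$ whenever $\beta_1=t$. Under this hypothesis the statistic consisting of $\bar x$, $S$, $\sum_i y_i$ and the sums $\sum_ix_{ij}y_i$ for $j\ge2$ is complete and sufficient. Given that statistic, $\{\delta_1>t\}$ and $\{b_1>t\}$ therefore both have probability $\frac12$.

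The conditional distributions depend only on $\beta_1$ and have a strictly monotone likelihood ratio in $b_1$. For $\beta_1<t$ the Neyman–Pearson lemma gives $P(\delta_1>t)\ge P(b_1>t)$, with equality only if the two events coincide almost surely. The loss with $c=t-\beta_1$ forces equality.

*Remark 2:* Some restriction on the regressor distribution is also needed. If all finitely supported distributions are allowed, with risks computed conditionally on $S$ being nonsingular, then $b$ is $\mathcal L$-admissible for every $k$. The argument is of the stepwise kind used in [14].

Suppose $\delta$ is as good as $b$ for the loss $(\ell'z)^2$, and take $\sigma=1$. Fix finitely many support points, and give the $j$th one probability proportional to $t^{(n+1)^j}$. Distinct vectors of counts then have probabilities of distinct orders as $t\to0$. If $\ell'\delta$ is not almost surely equal to $\ell'b$, take the count vector of largest order on which they differ. Letting $t\to0$ shows that $\ell'\delta$ is as good as $\ell'b$ conditionally on those counts. But that is a fixed design problem, in which this forces $\ell'\delta=\ell'b$ almost surely [6, proof of Theorem 2].

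*Remark 3:* We have not determined how large a simultaneous improvement can be, and we do not claim that (4.1) or (5.2) is itself $\mathcal L$-admissible. We also leave open whether the intercept can be included in Theorem 1, and whether $f$ can be unknown in Theorem 2.

## APPENDIX: PROOFS COMPLETED

*Proof of Proposition 2:* By (3.2), $|g|\le\lambda s$ and $\|\nabla g\|\le\lambda$. Hence $z\mapsto z-g(\mu+z)$ is a diffeomorphism of $R^k$. Given $w$, write its preimage as $z=w+p$, where $p=g(\mu+z)$. The density of $Z-g(\mu+Z)$ with respect to $\gamma$, at the point $w$, is $e^\Lambda$, where

$$\Lambda=-w'p-\tfrac12|p|^2-\log\det\{I-\nabla g(\mu+z)\}.$$

Let $Q=1+s+|w|$. For $t$ on the segment from $\mu$ to $\mu+z$ we have $1+|t-\mu|\le Q$. Since $K\ge1$,

$$\frac s{r(t)}\le\frac{\max(1,s)}{(|t|^2+U^2+K^2)^{1/2}}\le\frac{(1+s)(1+|t-\mu|)}{\bar r}\le\frac{Q^2}{\bar r}.$$

With (3.2) and $r(t)\ge Ks$, this gives, on the same segment,

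$$|p|\le\lambda Q^3/\bar r,\qquad\|\nabla g(t)\|\le\lambda Q^4/\bar r^2,\qquad\|\nabla g(t)-\nabla g(\mu)\|\le2\lambda\zeta Q^5/\bar r^2.$$

Put $\Delta=\lambda(\lambda+\zeta)/\bar r^2$. It follows that

$$p=g(\mu)+\nabla g(\mu)w+O(\Delta Q^7),\qquad|p|^2=O(\Delta Q^6),$$

$$-\log\det\{I-\nabla g(\mu+z)\}=\operatorname{tr}\nabla g(\mu)+O(\Delta Q^5).$$

We also have $|\Lambda|\le C\lambda Q^4/\bar r$ and $|\Lambda|\le\lambda(s^2+|w|^2)+C$. Now use $|e^\Lambda-1-\Lambda|\le\Lambda^2e^{|\Lambda|}$, together with $\lambda\le\frac18$ and $Q^8\le Ce^{(s^2+|w|^2)/8}$. The result is

$$e^\Lambda=1-w'g(\mu)+\operatorname{tr}\{\nabla g(\mu)(I-ww')\}+G(w),\qquad|G(w)|\le C\Delta\,e^{(s^2+|w|^2)/4}.$$

Since $\int e^\Lambda d\gamma=1$, we have $\int G\,d\gamma=0$. Integrate over $A$. The linear term vanishes by symmetry, and Proposition 1(iii) bounds the integral of $G$. This proves (3.3) and (3.4). ∎

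The admissibility assertions of Theorems 1 and 2 follow from the next proposition. Its proof uses Blyth's method [5]. The corresponding two-dimensional result for quadratic loss is in [10]. We use a bounded loss so as to cover the smallest sample sizes.

*Proposition 5:* Let $X_0,X_1$ be almost surely linearly independent random vectors with a fixed joint distribution. Given them, let $y\sim N(\eta X_0+\beta X_1,I)$. Let $b$ be the least squares estimator of $\beta$, let $v$ be its conditional variance, and put $q=1+(X_0'X_1/|X_0|^2)^2$. Suppose $E(qv^{1/2})<\infty$. If a possibly randomized estimator is as good as $b$ for the loss $W(z)=1-e^{-z^2/2}$ at every $(\eta,\beta)$, then it equals $b$ almost surely.

*Proof:* Write the estimator as $b+h$. Here $h$ is a function of the least squares pair $(\hat\eta,b)$ and of an ancillary variable consisting of the design, the residuals and any randomization. Let $\nu$ be the product of Lebesgue measure on $R^2$ with the distribution of that variable.

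Use the prior density $\exp\{-(\eta^2+\beta^2)/(2\tau^2)\}$, of total mass $2\pi\tau^2$. The marginal density $p_\tau$ of the data with respect to $\nu$ increases to 1 as $\tau\to\infty$. The posterior distribution of $\beta$ is $N(b-\xi_\tau,v_\tau)$, where $\xi_\tau\to0$ pointwise. Inverting the $2\times2$ posterior precision matrix, and comparing Bayes risks under squared error, gives

$$\frac1v\le\frac1{v_\tau}\le\frac1v+\frac q{\tau^2},\qquad\int\xi_\tau^2p_\tau\,d\hat\eta\,db=2\pi\tau^2(v-v_\tau)\le2\pi qvv_\tau.\tag{A.1}$$

Put $c_\tau=(1+v_\tau)^{-1/2}$ and $c_\infty=(1+v)^{-1/2}$. Integrating the risk inequality against the prior yields

$$\int c_\tau p_\tau\{W(c_\tau h+c_\tau\xi_\tau)-W(c_\tau\xi_\tau)\}\,d\nu\le0.\tag{A.2}$$

Let $\mathcal G_\tau=\{qv\le\tau^2\}$. Off $\mathcal G_\tau$ we have $\tau^2c_\tau\le\tau(2q)^{1/2}\le\sqrt2\,qv^{1/2}$. That part of the integral in (A.2) is thus bounded in absolute value by $CE(qv^{1/2};\mathcal G_\tau^c)$, which tends to zero.

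On $\mathcal G_\tau$ we have $v_\tau\ge v/2$. Define

$$F_\tau=1_{\mathcal G_\tau}\{c_\tau p_\tau W(c_\tau h)\}^{1/2},\qquad H_\tau=1_{\mathcal G_\tau}\{c_\tau p_\tau W(c_\tau\xi_\tau)\}^{1/2}.$$

Both belong to $L^2(\nu)$. By (A.1) and $W(z)\le z^2/2$, we have $\|H_\tau\|^2\le CE(qv^{1/2})$. Since $H_\tau\to0$ pointwise, it also tends to zero weakly in $L^2(\nu)$.

For a standard normal $Y$ we have $2W(x-x')=E|e^{ixY}-e^{ix'Y}|^2$, so $W^{1/2}$ satisfies the triangle inequality. Hence

$$W(x+x')-W(x')\ge W(x)-2\{W(x)W(x')\}^{1/2},$$

and (A.2) implies

$$\|F_\tau\|^2\le2\langle F_\tau,H_\tau\rangle+o(1).\tag{A.3}$$

Thus $\|F_\tau\|$ is bounded. By Fatou's lemma the pointwise limit $F_\infty=\{c_\infty W(c_\infty h)\}^{1/2}$ belongs to $L^2(\nu)$. On $\mathcal G_\tau$ we have $c_\tau\le\sqrt2\,c_\infty$, and $W(\sqrt2\,x)\le2W(x)$, so $F_\tau^2\le2^{3/2}F_\infty^2$. Therefore $F_\tau\to F_\infty$ in $L^2(\nu)$, and the right side of (A.3) tends to zero. Hence $F_\infty=0$, and $h=0$ almost everywhere. ∎

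*Completion of Theorems 1 and 2:* Fix $f$ and take $\sigma=1$. A log-concave density is bounded by $Ce^{-c|x|}$, with constants depending on $f$. In Proposition 5, $v^{-1/2}$ is the distance from $X_1$ to the line spanned by $X_0$, and

$$q\le(1+|X_1|^2)(1+|X_0|^{-2}).$$

For $n\ge3$ the integral $\int(1+|X_1|^2)\,v^{1/2}e^{-c|X_1|}\,dX_1$ is finite and does not depend on $X_0$. Also $|X_0|^{-2}$ is locally integrable on $R^n$.

The moment condition therefore holds in Theorem 1 for $k=1$, with $X_0=\mathbf 1$. It holds in Theorem 2 for $k=2$, with each column in turn as $X_1$. For $k=1$ in Theorem 2, adjoin one independent $N(\eta,1)$ observation with a new parameter $\eta$. Then $q=1$ and $v^{1/2}=|X_1|^{-1}$, which is integrable because $n\ge2$.

In each case, an estimator that is as good as $b$ throughout $\mathcal L$ equals $b$ almost surely when $\sigma=1$. Null sets do not depend on $\sigma$, and $f$ was arbitrary. Hence $b$ is $\mathcal L$-admissible. ∎
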